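\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}

\begin{document}

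\title{\LARGE A Short Consistency Proof for Robust Factor Number Estimators\\ in Large-dimensional Elliptical Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Choosing the number of factors is difficult when the data have heavy tails. Yu, He and Zhang showed that two ratio estimators built on the multivariate Kendall's tau matrix are consistent in the Elliptical Factor Model (EFM), with no moment condition and no relation between the dimension $N$ and the sample size $T$. In this paper we give a short, self-contained proof of their theorem in its full form. The Cauchy--Schwarz inequality bounds the population eigenvalues from below, a one-dimensional integral bounds them from above, and a count of overlapping pairs bounds the sampling error. The proof needs no random matrix estimate, no exponential inequality and no analysis of sample eigenvectors. It also shows that two of the original eigenvalue conditions can be removed.

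\vspace{2em}

\section{Introduction}

A factor model explains a large panel of variables through a few latent ones, and their number usually has to be estimated. Bai and Ng \cite{BaiNg} did this with information criteria. Lam and Yao \cite{LamYao} and Ahn and Horenstein \cite{AH} used ratios of adjacent eigenvalues, and Xia et al.\ \cite{Xia} used a transformed ratio. These methods start from sample covariances or autocovariances and rely on moment conditions. For elliptical data, Yu, He and Zhang \cite{YHZ} used instead the multivariate Kendall's tau matrix of Choi and Marden \cite{CM}. Their main result, Theorem 3.1 of \cite{YHZ}, is that the resulting estimators ``MKER'' and ``MKTCR'' are consistent whenever $\min\{N,T\}\to\infty$.

The proof in \cite{YHZ} has a population part and a sampling part. The population part imports an exact formula for the ordered eigenvalues of the Kendall's tau matrix \cite{HanLiu,Marden} and estimates it by a truncation argument on the sphere. The sampling part follows Fan et al.\ \cite{Fan} and takes four steps. It decouples the U-statistic by permutations, locates the sample eigenvalues with a Gaussian random matrix bound, expands the leading sample eigenvectors, and reassembles the matrix. It then appeals to the proofs in \cite{Fan} to turn a bound in probability into a bound in expectation.

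The general bounds of Han and Liu \cite{HanLiu} do not give a shortcut. In the factor model, their lower bound on the leading eigenvalues has order $1/\ln N$, and their matrix Bernstein bound on the sampling error has order $\sqrt{\ln N/T}$. These do not cover arbitrary $N$ and $T$. Among later works, He et al.\ \cite{HKYZ} estimated loadings and scores and referred to \cite{YHZ} for the factor number. He et al.\ \cite{HWYZZ} extended ``MKER'' to matrix observations whose log-dimension is $o(T)$. Feng \cite[Theorem 6.11]{Feng} treated a sign-based ratio estimator under a condition that the sampling error is small relative to the ratio gap. Cen et al.\ \cite{CYC} proposed a different estimator which also tolerates anomalies, under conditions that include $\sqrt N\ln N=o(T)$.

Our proof of the theorem of \cite{YHZ} rests on three observations. Firstly, the eigenvalue formula can be bypassed. One use of the Cauchy--Schwarz inequality shows that the Kendall's tau matrix dominates $2/\pi$ times the trace-normalized scatter matrix. Secondly, a crude bound on the non-spiked eigenvalues is enough, and it follows from keeping just two coordinates of a Gaussian vector. This reduces the question to the bivariate case, for which Croux et al.\ \cite{Croux} gave an exact answer. Thirdly, the kernel has Frobenius norm one in every dimension, so a variance calculation replaces the whole sampling part. That calculation is the classical one of Hoeffding \cite{Hoeffding}, and Kendall's tau matrices have been viewed as Hilbert-space-valued U-statistics before; see, for example, Chakraborty and Das \cite{CD}. The final comparison of ratios follows the pattern of \cite{AH,Xia,YHZ}.

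Our notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $m=\min\{N,T\}$, always taken to be at least $2$. For symmetric matrices, $\Ab\preceq\Bb$ means that $\Bb-\Ab$ is nonnegative definite, and $\lambda_1(\Ab)\ge\lambda_2(\Ab)\ge\cdots$ are the eigenvalues. The only matrix result we use is the Courant--Fischer formula
\[
\lambda_j(\Ab)=\min_{{\rm codim}\,S=j-1}\ \max_{\bv\in S,\ \|\bv\|=1}\bv^\top\Ab\bv.
\]
It implies that $\lambda_j(\Ab)\le\lambda_j(\Bb)$ when $\Ab\preceq\Bb$, and it implies Weyl's inequality $|\lambda_j(\Ab)-\lambda_j(\Bb)|\le\|\Ab-\Bb\|_F$.

Section \ref{sec:pre} sets out the model. Section \ref{sec:mtp} defines the estimators and states the results, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

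\subsection{Elliptical Distribution}

\begin{definition}[Elliptical Distribution]\label{def:ec}
Let $\bSigma=\Ab\Ab^\top$, where $\Ab\in\mathbb R^{d\times q}$ has rank $q$. Let $\bU$ be uniform on the unit sphere of $\mathbb R^q$, and let $\xi$ be an independent scalar with $\Pr(\xi=0)=0$. The law of $\bmu+\xi\Ab\bU$ is denoted by $EC(\bmu,\bSigma,\xi)$, and $\bSigma$ is its scatter matrix.
\end{definition}

\begin{definition}[Multivariate Kendall's tau Matrix]
Put $h(\bv)=\bv\bv^\top/\|\bv\|^2$ for $\bv\ne\bm0$. For i.i.d.\ vectors $\by_1,\ldots,\by_T$ that are almost surely distinct, the population and sample Kendall's tau matrices are
\[
\Kb_y=\E\,h(\by_1-\by_2),\qquad \hat\Kb_y=\binom T2^{-1}\sum_{s<t}h(\by_s-\by_t).
\]
\end{definition}

Both matrices are nonnegative definite with trace one, so their eigenvalues lie in $[0,1]$.

\subsection{Elliptical Factor Model}

We observe the $N$-dimensional vectors
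\[
\by_t=\bLambda\bF_t+\bu_t,\qquad t=1,\ldots,T,
\]
where $\bLambda$ is a deterministic $N\times r$ loading matrix and the factor number $r$ is fixed. The assumptions are those of \cite{YHZ}, with fixed positive constants $C_1$ and $C_2$.

\begin{asmp}\label{as:1}
The vectors $(\bF_t^\top,\bu_t^\top)^\top$ have the common law $EC(\bmu_0,\bSigma_0,\xi)$ with $\bSigma_0={\rm diag}(\Ib_r,\bSigma_u)$, and $\by_1,\ldots,\by_T$ are independent.
\end{asmp}

\begin{asmp}\label{as:2}
$C_2\le\lambda_m(\bSigma_u)\le\lambda_1(\bSigma_u)\le C_1$.
\end{asmp}

\begin{asmp}\label{as:3}
As $N\to\infty$, $\bLambda^\top\bLambda/N$ converges to a matrix whose eigenvalues are distinct and lie in $[C_2,C_1]$.
\end{asmp}

Let $\bSigma_y=\bLambda\bLambda^\top+\bSigma_u$ and $\sigma_j=\lambda_j(\bSigma_y)$. Then $\bLambda\bLambda^\top\preceq\bSigma_y\preceq\bLambda\bLambda^\top+C_1\Ib_N$. For $r\ge1$ and large $N$, the $r$ nonzero eigenvalues of $\bLambda\bLambda^\top$ lie in $[C_2N/2,\,2C_1N]$, so
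\begin{equation}\label{eq:spike}
\sigma_r\ge C_2N/2,\qquad \sigma_{r+1}\le C_1,\qquad \Tr(\bSigma_y)\le(2r+1)C_1N.
\end{equation}

Ellipticity enters only through the known fact \cite{HanLiu,Marden} that $\Kb_y$ can be computed as if the data were Gaussian:
\begin{equation}\label{eq:gauss}
\Kb_y=\E\left(\frac{\bx\bx^\top}{\|\bx\|^2}\right),\qquad \bx\sim\mathcal N(\bm0,\bSigma_y).
\end{equation}
To verify it, write $\bSigma_0=\Ab\Ab^\top$ as in Definition \ref{def:ec} and put $\Bb=(\bLambda,\Ib_N)\Ab$, so that $\Bb\Bb^\top=\bSigma_y\neq\bm0$. Then $\by_1-\by_2$ has the law of $\Bb(\bz_1-\bz_2)$, where $\bz_1,\bz_2$ are independent copies of $\xi\bU$. The law of $\xi\bU$ is rotation invariant in dimension $q\ge m\ge2$ and has no mass at the origin, so it has no atoms. Hence $\bz_1-\bz_2$ is almost surely nonzero. It is also rotation invariant, so its direction is uniform, like that of $\bg\sim\mathcal N(\bm0,\Ib_q)$. Since $\Bb\bg\ne\bm0$ almost surely and $h$ is scale invariant, $h(\by_1-\by_2)$ is well defined and has the law of $h(\Bb\bg)$.

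\section{Methodology and Theoretical Properties}\label{sec:mtp}

The following lemma carries the spiked structure (\ref{eq:spike}) over to $\Kb_y$.

\begin{lemma}\label{lem:pop}
Let $\bSigma_y$ be any nonzero nonnegative definite matrix, with eigenvalues $\sigma_1\ge\cdots\ge\sigma_N$, and let $\Kb_y$ be given by (\ref{eq:gauss}). Then
\[
\frac2\pi\cdot\frac{\sigma_j}{\Tr(\bSigma_y)}\le\lambda_j(\Kb_y)\le\sqrt{\frac{\sigma_j}{\sigma_1}},\qquad j=1,\ldots,N.
\]
\end{lemma}

We now recall the estimators of \cite{YHZ}. Fix a constant $c>0$, and define the shifted eigenvalues and their tail sums by
\[
\hat\lambda_j=\lambda_j(\hat\Kb_y)+cm^{-1/2},\qquad V_{j-1}=\sum_{i=j}^m\hat\lambda_i,\qquad j=1,\ldots,m.
\]

\noindent\textbf{Estimator 1: Multivariate Kendall's tau Eigenvalue Ratio (MKER)}
\[
\hat r_{MKER}=\mathop{\arg\max}_{1\le j\le k_{\max}}\rho_j,\qquad \rho_j=\frac{\hat\lambda_j}{\hat\lambda_{j+1}}.
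\]

\noindent\textbf{Estimator 2: Multivariate Kendall's tau Transformed Contribution Ratio (MKTCR)}
\[
\hat r_{MKTCR}=\mathop{\arg\max}_{1\le j\le k_{\max}}\tau_j,\qquad \tau_j=\frac{\ln(1+\hat\lambda_j/V_{j-1})}{\ln(1+\hat\lambda_{j+1}/V_j)}.
\]

The next statement is Theorem 3.1 of \cite{YHZ}, together with an explicit bound on the error probability.

\begin{theorem}\label{thm:main}
Let $r\ge1$. Under Assumptions \ref{as:1}--\ref{as:3}, for all sufficiently large $m$,
\[
\Pr\big(\hat r_{MKER}=\hat r_{MKTCR}=r\ \text{ for every }k_{\max}\in[r,m-1]\big)\ge1-4m^{-1/3}.
\]
In particular, both estimators are consistent as $m\to\infty$.
\end{theorem}

To allow $r=0$, Yu et al.\ \cite{YHZ} add a mock eigenvalue $\hat\lambda_0=2/\ln m$. With $V_{-1}=\hat\lambda_0+V_0$, the formulas above define $\rho_0$ and $\tau_0$. Let $\tilde r_{MKER}$ and $\tilde r_{MKTCR}$ be the maximizers over $0\le j\le k_{\max}$. Our argument also gives their Corollary 3.1.

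\begin{corollary}\label{cor:zero}
The conclusion of Theorem \ref{thm:main} holds for $\tilde r_{MKER}$ and $\tilde r_{MKTCR}$ under Assumptions \ref{as:1}--\ref{as:3}, for every $r\ge0$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only (\ref{eq:spike}), (\ref{eq:gauss}) and the fact that the observations are i.i.d. So the eigenvalues in Assumption \ref{as:3} need not be distinct. The lower bound in Assumption \ref{as:2} can also be dropped from the theorem, provided that $\xi\bU$ has no atoms, which is automatic when ${\rm rank}(\bSigma_0)\ge2$.
\end{remark}

\begin{remark}
In \cite{YHZ}, ``MKER'' is first displayed without the shift $cm^{-1/2}$. The shift is introduced immediately afterwards, and the theorem is proved there for the shifted eigenvalues, as it is here. The stated range of $k_{\max}$ requires it. For Gaussian data with $\bSigma_u=\Ib_N$ and $T\le N$, the matrix $\hat\Kb_y$ has rank $m-1$ almost surely, so the unshifted ratio at $j=m-1$ is infinite.
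\end{remark}

\section{Conclusions}\label{sec:con}

The consistency of ``MKER'' and ``MKTCR'' follows from two bounds on a Gaussian expectation and one variance calculation. None of these involves a logarithm of the dimension, which is why $N$ and $T$ may grow at unrelated rates. Our bound $O(N^{-1/2})$ on the non-spiked population eigenvalues can be cruder than the bound $O(1/m)$ in \cite{YHZ}, but it is already no larger in order than the shift. Since the estimators are unchanged, we refer to \cite{YHZ} for simulations and a data example.

\begin{thebibliography}{99}

\bibitem{AH} S.~C. Ahn and A.~R. Horenstein. Eigenvalue ratio test for the number of factors. \emph{Econometrica}, 81:1203--1227, 2013.

\bibitem{BaiNg} J. Bai and S. Ng. Determining the number of factors in approximate factor models. \emph{Econometrica}, 70:191--221, 2002.

\bibitem{CYC} Z. Cen, H. Yan and H. Cho. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358, 2026.

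\bibitem{CD} N. Chakraborty and S. Das. Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463, 2026.

\bibitem{CM} K. Choi and J. Marden. A multivariate version of Kendall's $\tau$. \emph{Journal of Nonparametric Statistics}, 9:261--293, 1998.

\bibitem{Croux} C. Croux, E. Ollila and H. Oja. Sign and rank covariance matrices: statistical properties and application to principal components analysis. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, pages 257--269. Birkh\"auser, 2002.

\bibitem{Fan} J. Fan, H. Liu and W. Wang. Large covariance estimation through elliptical factor models. \emph{Annals of Statistics}, 46:1383--1414, 2018.

\bibitem{Feng} L. Feng. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944, 2026.

\bibitem{HanLiu} F. Han and H. Liu. ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. \emph{Journal of the American Statistical Association}, 113:252--268, 2018.

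\bibitem{HKYZ} Y. He, X. Kong, L. Yu and X. Zhang. Large-dimensional factor analysis without moment constraints. \emph{Journal of Business \& Economic Statistics}, 40:302--312, 2022.

\bibitem{HWYZZ} Y. He, Y. Wang, L. Yu, W. Zhou and W.-X. Zhou. Matrix Kendall's tau in high-dimensions: a robust statistic for matrix factor model. arXiv:2207.09633, 2022.

\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem{LamYao} C. Lam and Q. Yao. Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Annals of Statistics}, 40:694--726, 2012.

\bibitem{Marden} J.~I. Marden. Some robust estimates of principal components. \emph{Statistics \& Probability Letters}, 43:349--359, 1999.

\bibitem{Xia} Q. Xia, R. Liang and J. Wu. Transformed contribution ratio test for the number of factors in static approximate factor models. \emph{Computational Statistics \& Data Analysis}, 112:235--241, 2017.

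\bibitem{YHZ} L. Yu, Y. He and X. Zhang. Robust factor number specification for large-dimensional elliptical factor model. \emph{Journal of Multivariate Analysis}, 174:104543, 2019. arXiv:1808.09107.

\end{thebibliography}

\appendix
\begin{center}
APPENDIX
\end{center}

\section{Proof of Main Results}

\noindent\textbf{Proof of Lemma \ref{lem:pop}.}
For any $\bv$, the variable $\bv^\top\bx$ is centered Gaussian with variance $\bv^\top\bSigma_y\bv$. By the Cauchy--Schwarz inequality,
\[
\frac2\pi\,\bv^\top\bSigma_y\bv=\big(\E|\bv^\top\bx|\big)^2\le\E\left\{\frac{(\bv^\top\bx)^2}{\|\bx\|^2}\right\}\E\|\bx\|^2=(\bv^\top\Kb_y\bv)\,\Tr(\bSigma_y).
\]
Thus $(2/\pi)\bSigma_y/\Tr(\bSigma_y)\preceq\Kb_y$, which gives the lower bound.

The upper bound is trivial for $j=1$, so let $j\ge2$. Let $\bomega_1,\ldots,\bomega_{j-1}$ be orthonormal eigenvectors of $\bSigma_y$ for $\sigma_1,\ldots,\sigma_{j-1}$, and let $\bv$ be a unit vector orthogonal to them. Then $s=(\bv^\top\bSigma_y\bv)^{1/2}\le\sqrt{\sigma_j}$. By the Courant--Fischer formula, it suffices to show that $\bv^\top\Kb_y\bv\le s/\sqrt{\sigma_1}$. This is clear if $s=0$. Otherwise, the jointly Gaussian variables $\bomega_1^\top\bx$ and $\bv^\top\bx$ are uncorrelated, hence independent. Their ratio is therefore $\sqrt{\sigma_1}Z/s$, where $Z$ is standard Cauchy and has density at most $1/\pi$. Since $\|\bx\|^2\ge(\bv^\top\bx)^2+(\bomega_1^\top\bx)^2$,
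\[
\bv^\top\Kb_y\bv\le\E\left(\frac1{1+\sigma_1Z^2/s^2}\right)\le\frac1\pi\int_{-\infty}^\infty\frac{dz}{1+\sigma_1z^2/s^2}=\frac s{\sqrt{\sigma_1}}.\tag*{$\square$}
\]

The theorem needs one more lemma, which uses no property of the distribution.

\begin{lemma}\label{lem:var}
If $\by_1,\ldots,\by_T$ are i.i.d.\ and almost surely distinct, then $\E\|\hat\Kb_y-\Kb_y\|_F^2\le4/T$.
\end{lemma}

\noindent\textbf{Proof.}
The matrices $\Db_{st}=h(\by_s-\by_t)-\Kb_y$ have mean zero, and $\E\|\Db_{st}\|_F^2\le1$ because $\|h(\cdot)\|_F=1$. If the pairs $\{s,t\}$ and $\{s',t'\}$ are disjoint, then $\E\langle\Db_{st},\Db_{s't'}\rangle=0$ by independence. Otherwise this expectation is at most $1$ by the Cauchy--Schwarz inequality. Each pair meets $2T-3$ pairs, including itself, so
\[
\E\|\hat\Kb_y-\Kb_y\|_F^2=\binom T2^{-2}\sum_{s<t}\sum_{s'<t'}\E\langle\Db_{st},\Db_{s't'}\rangle\le\frac{2(2T-3)}{T(T-1)}\le\frac4T.\tag*{$\square$}
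\]

\vspace{1em}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Take $m$ large throughout; all the thresholds on $m$ are deterministic. By Lemma \ref{lem:pop} and (\ref{eq:spike}),
\[
\lambda_r(\Kb_y)\ge\frac{C_2}{\pi(2r+1)C_1}=:2a,\qquad \lambda_{r+1}(\Kb_y)\le\sqrt{\frac{2C_1}{C_2N}}=O(m^{-1/2}).
\]
By Lemma \ref{lem:var} and Markov's inequality, the event $\|\hat\Kb_y-\Kb_y\|_F\le m^{-1/3}$ has probability at least $1-4m^{2/3}/T\ge1-4m^{-1/3}$. We work on this event. Weyl's inequality and $0\le\lambda_j(\hat\Kb_y)\le1$ give
\begin{equation}\label{eq:eig}
a\le\hat\lambda_j\le2\quad(1\le j\le r),\qquad cm^{-1/2}\le\hat\lambda_j\le2m^{-1/3}\quad(r<j\le m).
\end{equation}
Hence $\rho_r\ge am^{1/3}/2$, while $\rho_j\le2/a$ for $j<r$ and $\rho_j\le2m^{1/6}/c$ for $r<j\le m-1$. Therefore
\begin{equation}\label{eq:gap}
\rho_r>8\rho_j\qquad\text{for all }j\le m-1,\ j\ne r,
\end{equation}
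and $\hat r_{MKER}=r$ for every $k_{\max}\in[r,m-1]$.

For the second estimator, put $p_j=\hat\lambda_j/V_{j-1}\in(0,1]$. Since $V_j=(1-p_j)V_{j-1}$, we have $p_j/p_{j+1}=(1-p_j)\rho_j$. The inequality $p/2\le\ln(1+p)\le p$ on $[0,1]$ then gives
\[
\tfrac12(1-p_j)\rho_j\le\tau_j\le2\rho_j,\qquad j\le m-1.
\]
Also $p_r\le1/2$, because $\hat\lambda_r\le2$ and $V_{r-1}\ge(m-r)cm^{-1/2}\to\infty$. By (\ref{eq:gap}), $\tau_r\ge\rho_r/4>2\rho_j\ge\tau_j$ for all $j\ne r$. Thus $\hat r_{MKTCR}=r$ for every $k_{\max}\in[r,m-1]$. \hfill$\square$

\vspace{1em}

\noindent\textbf{Proof of Corollary \ref{cor:zero}.}
We work on the same event. It suffices to check (\ref{eq:gap}) with the index $0$ included, since the preceding paragraph then applies unchanged. If $r\ge1$, the only new ratio is $\rho_0\le2/a$, so (\ref{eq:gap}) still holds.

If $r=0$, then $\bSigma_y=\bSigma_u$. By Assumption \ref{as:2}, the vector in (\ref{eq:gauss}) satisfies $\|\bx\|^2\ge C_2W$ with $W\sim\chi^2_m$, and $\E W^{-2}=1/\{(m-2)(m-4)\}$ for $m>4$. So for every unit vector $\bv$,
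\[
\bv^\top\Kb_y\bv\le\big\{\E(\bv^\top\bx)^4\,\E\|\bx\|^{-4}\big\}^{1/2}\le\frac{\sqrt3\,C_1}{C_2(m-4)}.
\]
Hence the second half of (\ref{eq:eig}) holds for all $1\le j\le m$. It follows that $\rho_0\ge m^{1/3}/\ln m$ and $\rho_j\le2m^{1/6}/c$ for $1\le j\le m-1$, which gives (\ref{eq:gap}). \hfill$\square$

\end{document}
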